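# The Exact Minimax Error of Multi-Block Convex Optimization under an Arbitrary Communication Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-block methods such as ADMM can update their blocks in parallel, in sequence, over a network, or with delays. We determine the smallest worst-case error that any method can reach under any fixed pattern of this kind, for any linear or convex coupling between the blocks. In high dimension, it equals the largest amount by which Jensen's inequality can fail when each block averages its own conditional expectations along the pattern. This value is approached by a stochastic method that sends one quantized primal vector per update. It cannot be beaten even with unlimited local computation and exponentially long messages. In Euclidean space, the worst-case value is $\Lambda\|\mathbf A\|R/(2h)$ for convex problems and $\frac{\Lambda^2\|\mathbf A\|^2}{2\mu}\tan^2\frac{\pi}{4h}$ for $\mu$-strongly convex problems. Here $h$ is the number of epochs in the pattern, $\Lambda$ is the price of constraint violation, and $R$ bounds the solution. We also find the optimal error of parallel and sequential schemes for each individual constraint matrix.

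## 1 Introduction

Let $N\ge2$ nodes cooperate to solve

$$\min_{\mathbf x_i\in\mathcal X_i,\forall i}\ \sum_{i=1}^N f_i(\mathbf x_i)+g(\mathbf x)\quad\text{s.t.}\quad\sum_{i=1}^N\mathbf A_i\mathbf x_i=\mathbf 0,\tag{1}$$

where $\mathbf A_i\in\mathbb R^{m\times d_i}$, $d=\sum_id_i$, and all sets and functions are convex. Only node $i$ knows $\mathcal X_i$ and can sample stochastic subgradients of $f_i$. The matrix $\mathbf A=[\mathbf A_1,\dots,\mathbf A_N]$ and the function $g$ are public. A nonzero right side can be removed by shifting the origin. Two cases deserve mention:

- With $g=0$, (1) is the multi-block stochastic program studied by Yu [24]. It includes consensus training and resource sharing.
- With $g(\mathbf x)=\frac\mu2\|\mathbf x\|_2^2$, it is the same program with arbitrary $\mu$-strongly convex local objectives.

Much of the literature on (1) concerns who should update when. The direct sequential extension of ADMM can diverge for $N\ge3$ [6], whereas a parallel version with proximal terms converges [8]. Lan, Lee and Zhou [13] and Yu [24] place many stochastic gradient steps between exchanges. They reach accuracy $\epsilon$ with $O(1/\epsilon)$ exchanges and $O(1/\epsilon^2)$ gradients. Yu also discusses how the number of exchanges depends on $\mathbf A$ and on the network. Behind these results lies one question: *given the coupling and the communication pattern, how small can the error be?*

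Existing lower bounds give partial answers. The multi-round bounds in [4, 14, 19, 23] hold up to constant factors, for particular patterns, and for algorithms built from prescribed local operations. The graph oracle model [22] allows general patterns, but all nodes query one objective and the bounds depend on the depth and size of the pattern. Performance estimation [9] gives exact rates for specified algorithms, including splitting methods [17]. We know of no published exact answer that covers all algorithms and all patterns.

**Our Contributions:** We show that the minimax error in high dimension is

$$\Gamma=\min_\tau\ \sup_{(\mathcal F_v),\,\mathbf x}\ \Big\{\mathbb E g(\mathbf M_\tau\mathbf x)-\mathbb E g(\mathbf x)+\Lambda\big(\mathbb E\|\mathbf A\mathbf M_\tau\mathbf x\|^p\big)^{1/p}\Big\}.\tag{2}$$

Here $\mathbf x$ is a random solution of $\mathbf A\mathbf x=\mathbf 0$, and the $\sigma$-fields $\mathcal F_v$ increase along the pattern. Block $i$ of $\mathbf M_\tau\mathbf x$ is a weighted average of $\mathbb E[\mathbf x_i|\mathcal F_v]$ over the updates $v$ of node $i$. Protocols and private objectives have both disappeared from the formula.

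Theorem 1 achieves $\Gamma$ up to the usual sampling error. Theorem 2 shows that no protocol does better. Theorem 3 and Section 4 evaluate the formula.

The upper bound has nodes exchange posterior means, as in agreement protocols [1, 11]. It removes the prior by minimax duality, as is done in online learning [2, 5]. The lower bound draws on pointer chasing and round elimination [15, 18, 21]. Its new ingredient is a planted instance that forces the nodes' knowledge to follow *any* prescribed family of $\sigma$-fields on a partial order. This is why the two bounds meet exactly.

**Notations:** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. $\mathbf\Pi$ is the orthogonal projector onto $\ker\mathbf A$. TV is total variation distance, and $I$ is mutual information in nats.

## 2 Formulation and New Algorithm

A *coupling* consists of the following public data:

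- the matrix $\mathbf A$ and a convex function $g:\mathbb R^d\to\mathbb R$;
- any norm $\|\cdot\|$ on $\mathbb R^m$, an exponent $p\in[1,\infty)$, and a price $\Lambda\ge0$;
- a finite, possibly empty, set $\Psi$ of functions $\psi(\mathbf x)=\sum_i\psi_i(\mathbf x_i)$ with each $\psi_i:\mathbb R^{d_i}\to\mathbb R$ convex and $\psi(\mathbf 0)<1$.

The set $\Psi$ expresses prior bounds on the solution, for example through $\psi(\mathbf x)=\|\mathbf x\|_2^2/R^2$.

To let the dimension grow while the coupling stays fixed, we give each scalar variable $r$ coordinates. Thus $\mathbf x=(\mathbf x[1],\dots,\mathbf x[r])$ with $\mathbf x[s]\in\mathbb R^d$. In consensus training, $r$ is the number of model parameters. For such arrays, put

$$\bar g(\mathbf x)=\frac1r\sum_sg(\mathbf x[s]),\quad\|\mathbf A\mathbf x\|_p^p=\frac1r\sum_s\|\mathbf A\mathbf x[s]\|^p,\quad|\mathbf x|^2=\frac1r\sum_s\|\mathbf x[s]\|_2^2,$$

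and define $\bar\psi$ in the same way as $\bar g$. Subgradients refer to the inner product of $|\cdot|$.

The problem of width $r$ is to minimize $F(\mathbf x)=\sum_if_i(\mathbf x_i)+\bar g(\mathbf x)$ over $\prod_i\mathcal X_i$, subject to $\mathbf A\mathbf x[s]=\mathbf 0$ for all $s$. The private data $f_i,\mathcal X_i$ need not separate over $s$. Width $r=1$ is problem (1).

**Assumption 1.** *Each $\mathcal X_i\subseteq[-H,H]^{d_ir}$ is compact and convex. There is an optimal solution $\mathbf x^*$ with $\bar\psi(\mathbf x^*)\le1$ for all $\psi\in\Psi$.*

**Assumption 2.** *Each $f_i-\frac\kappa2|\cdot|^2$ is convex, where $\kappa\ge0$. At any point of $\mathcal X_i$, node $i$ can draw a fresh unbiased subgradient $\mathbf G$ of $f_i$ with $\mathbb E|\mathbf G|^2\le D_i^2$.*

Put $D^2=\sum_iD_i^2$, and let $R$ be a known bound on $|\mathbf x^*|$. One can always take $R=H\sqrt d$. We measure accuracy by

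$$\mathrm{Err}(\mathbf x)=F(\mathbf x)-F(\mathbf x^*)+\Lambda\|\mathbf A\mathbf x\|_p.$$

If a Lagrange multiplier has dual norm at most $\Lambda/2$, then $F(\mathbf x)-F(\mathbf x^*)\ge-\frac\Lambda2\|\mathbf A\mathbf x\|_p$. In that case $\mathrm{Err}(\mathbf x)$ bounds both $|F(\mathbf x)-F(\mathbf x^*)|$ and $\frac\Lambda2\|\mathbf A\mathbf x\|_p$.

A *pattern* is a finite partially ordered set $(V,\preceq)$ of events, partitioned into nonempty chains $V_1,\dots,V_N$. The order is the "happened before" relation of [12]. At $v\in V_i$, node $i$ reads the messages $y_{\prec v}=(y_w)_{w\prec v}$, computes, and posts a message $y_v$. At its last event it outputs a point of $\mathcal X_i$. A *protocol* is any rule for doing this, with shared randomness allowed.

For example, $T$ parallel exchanges give events $(i,t)$, $0\le t\le T$, with $(i,t)\prec(j,t+1)$ for all $i,j$. On a network, the order is generated by these relations for equal or adjacent $i,j$. A sequential scheme is a total order. Relaying earlier messages through a network multiplies message lengths by at most $|V|$.

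**Definition 1.** *A* system *$S$ consists of a finite probability space, $\sigma$-fields $(\mathcal F_v)_{v\in V}$ with $\mathcal F_w\subseteq\mathcal F_v$ whenever $w\preceq v$, and an $\mathbb R^d$-valued random vector $\mathbf x$ with $\mathbf A\mathbf x=\mathbf 0$ and $\mathbb E\psi(\mathbf x)\le1$ for all $\psi\in\Psi$.* Weights *are numbers $\tau_v\ge0$ with $\sum_{v\in V_i}\tau_v=1$ for every $i$. Put*

$$(\mathbf M_\tau\mathbf x)_i=\sum_{v\in V_i}\tau_v\,\mathbb E[\mathbf x_i|\mathcal F_v].$$

*Let $J(\tau,S)$ be the expression in braces in (2), and let $\Gamma=\min_\tau\sup_SJ(\tau,S)\in[0,\infty]$.*

We first describe the algorithm when the instance is drawn from a known, finitely supported prior. The proof of Theorem 1 removes the prior.

---
**Algorithm 1** Two-Layer Posterior Mean Method

1. **Input:** a prior, weights $\tau$ attaining $\Gamma$, a sample budget $K$, and a resolution $\delta\in(0,1]$.
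2. **for** each event $v\in V_i$, node $i$ **does**
3. &emsp;Read $y_{\prec v}$, and set $\hat{\mathbf x}_v=\text{POST-LOCAL}(K_v)$ with $K_v=\max\{1,\lceil\tau_vK\rceil\}$.
4. &emsp;Post as $y_v$ the cell containing $\hat{\mathbf x}_v$ in a fixed cubic grid of side $\delta$.
5. **Output:** $\bar{\mathbf x}_i=\sum_{v\in V_i}\tau_v\hat{\mathbf x}_v$.

---
**Algorithm 2** POST-LOCAL$(K_v)$

1. **for** $k=1,\dots,K_v$ **do**
2. &emsp;Let $\mathbf z^{(k)}$ be the conditional mean of $\mathbf x_i^*$ given $\mathcal X_i$ and everything node $i$ has seen so far.
3. &emsp;Draw a stochastic subgradient at $\mathbf z^{(k)}$.
4. **Output:** $\mathbf z^{(k)}$ for an independent, uniformly random $k$.

---

To make the algorithm discrete, we move each query point and final output to the nearest point of a fixed finite $\delta$-net of $\mathcal X_i$ in the sup norm. We also round oracle answers without bias to the grid $\delta\mathbb Z^{d_ir}$. Constants in $O(\delta)$ depend only on the coupling, $H$, $D$ and $\kappa$.

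### 2.1 Basic Facts of Algorithm 2

The first lemma says that each local iterate is nearly a conditional expectation given the *messages*, although it is computed from private data.

**Lemma 1.** *For $v\in V_i$, we have $\hat{\mathbf x}_v\in\mathcal X_i$ and $\|\hat{\mathbf x}_v-\mathbb E[\mathbf x_i^*|y_{\preceq v}]\|_\infty\le\delta$.*

The second says that the private objective contributes only a sampling error.

**Lemma 2.** *Let $R_i^2=\mathbb E|\mathbf x_i^*|^2$. Then*

$$\sum_{v\in V_i}\tau_v\,\mathbb E[f_i(\hat{\mathbf x}_v)-f_i(\mathbf x_i^*)]\le\min\Big\{\frac{D_iR_i}{\sqrt K},\frac{D_i^2(1+\ln K)}{2\kappa K}\Big\}+O(\delta),$$

*where the second term in the minimum is omitted if $\kappa=0$.*

*Proof.* See Supplement 6.2 for both lemmas. □

## 3 Performance Analysis of Algorithm 1

Fix any coupling and any pattern.

### 3.1 The value $\Gamma$ is achievable

**Theorem 1.** *For all integers $r,K\ge1$ and every $\eta>0$, there is a randomized protocol such that, on every instance satisfying Assumptions 1 and 2,*

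$$\mathbb E[\mathrm{Err}(\bar{\mathbf x})]\le\Gamma+\eta+\min\Big\{\frac{DR}{\sqrt K},\frac{D^2(1+\ln K)}{2\kappa K}\Big\}.\tag{3}$$

*Node $i$ draws at most $K+|V_i|$ subgradients. Each of its messages has at most $Cd_ir$ bits, where $C$ depends only on the coupling, $H$, $D$, $\kappa$ and $\eta$.*

*Proof.* See Supplement 6.3. □

### 3.2 No protocol improves on $\Gamma$

**Theorem 2.** *For every $\gamma<\Gamma$ there are $H,c>0$ and $r_0$ with the following property. If $r\ge r_0$, every randomized protocol with messages of at most $e^{cr}$ bits has expected error greater than $\gamma$ on some instance satisfying Assumption 1. In this instance all $f_i$ are zero and all $\mathcal X_i$ are polytopes.*

*Proof.* See Supplement 6.4. □

**Remark 1.** Allow unlimited local computation, and let the message length be any superlinear, subexponential function of $r$. By Theorems 1 and 2, the upper and lower limits of the minimax error as $r\to\infty$ both tend to $\Gamma$ as $H\to\infty$. In high dimension, therefore, sending Hessians, sketches or polynomially many cuts gives no worst-case advantage over sending one vector per event. The term $DR/\sqrt K$ in (3) is the classical sampling rate [16].

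### 3.3 Closed forms for convex and strongly convex objectives

From now on the norm is Euclidean and $p=2$. The *general convex* case has $g=0$ and $\Psi=\{\|\cdot\|_2^2/R^2\}$. The *strongly convex* case has $g=\frac\mu2\|\cdot\|_2^2$ and $\Psi=\emptyset$.

Let $v_{i,1}$ be the first event of node $i$. Let $v_{i,k+1}$ be its first event $v$ such that $v\succeq v_{j,k}$ for every $j$. The *number of epochs* $h$ is the largest $k$ for which all $v_{i,k}$ exist. It is finite, because $v_{i,k+1}=v_{i,k}$ can hold for at most one $i$.

**Theorem 3.** *For every pattern and every $a>0$, the following hold. The suprema range over all block dimensions.*

- **General Convex:** $\displaystyle\sup_{\|\mathbf A\|\le a}\Gamma=\frac{\Lambda aR}{2h}$.
- **Strongly Convex:** $\displaystyle\sup_{\|\mathbf A\|\le a}\Gamma=\frac{\Lambda^2a^2}{2\mu}\tan^2\frac{\pi}{4h}$.

*Proof.* See Supplement 6.5. □

**Remark 2.** For $T$ parallel exchanges, $h=T+1$. Taking $K=h^2$ in (3) recovers the square root relation between communication and computation in [24]. The communication term is now optimal among all protocols, including its constant.

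**Remark 3.** For $n$ sequential updates in cyclic order, $h=\lfloor(n-1)/(N-1)\rfloor$. In the worst case, a full Gauss–Seidel sweep is therefore worth asymptotically exactly $N/(N-1)$ parallel rounds. Alternation doubles the speed for two blocks, and its advantage vanishes as $N$ grows.

## 4 Examples

Theorem 3 takes the worst matrix. Formula (2) also applies to each matrix separately. We give three examples in the general convex case, with proofs in Supplement 6.6.

### 4.1 Parallel updates with a parameter server

For $\mathbf X\in\mathbb R^{d\times n}$, let $\mathbf X_i$ consist of the rows in block $i$. Define

$$\chi(\mathbf A)=\sup\Big\{\sum_i\|\mathbf Y^{\mathsf T}\mathbf A_i\mathbf X_i\|_*:\ \mathbf A\mathbf X=\mathbf 0,\ \|\mathbf X\|_F\le1,\ \|\mathbf Y\|_F\le1\Big\},$$

where $\mathbf Y\in\mathbb R^{m\times n}$ and $n$ is arbitrary.

**Corollary 1.** *For $T$ parallel exchanges and every $\mathbf A$,*

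$$\Gamma=\frac{\Lambda R\,\chi(\mathbf A)}{2(T+1)}.$$

Thus $\chi(\mathbf A)$ is the exact replacement for the factor $\|\mathbf A\|$ in [24, Remark 3]. It is at most $\|\mathbf A\|$, and it vanishes when the constraints do not link different blocks.

### 4.2 Sequential updates in any order

Let $V=\{1,\dots,n\}$ be totally ordered. Let $\mathbf\Phi_k(\tau)$ be the diagonal matrix that multiplies block $i$ by $\sum_{v\in V_i,\,v\ge k}\tau_v$.

**Corollary 2.** *For every update order and every $\mathbf A$,*

$$\Gamma=\Lambda R\min_\tau\max_k\|\mathbf A\mathbf\Phi_k(\tau)\mathbf\Pi\|.$$

Since $\mathbf\Phi_k$ is linear in $\tau$, one semidefinite program gives the best error of all algorithms with a given update order.

### 4.3 Consensus over a given network

Let $d_i=1$ and $\mathbf A=\mathbf I-\frac1N\mathbf 1\mathbf 1^{\mathsf T}$. Let the network be a connected graph of diameter $\Delta$. For points $\theta_1,\dots,\theta_N$ with mean $\bar\theta$, put $\mathrm{sd}(\theta)^2=\frac1N\sum_i\|\theta_i-\bar\theta\|_2^2$.

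Maximize $\mathrm{sd}(\theta)$ subject to $\|\theta_i-\theta_j\|_2\le1$ on every edge. Call the maximum $\sigma_1$ when the points are real numbers, and $\sigma_\infty$ when they lie in a Hilbert space. Then $\sigma_1^2$ is the spread constant of [3], and $\sigma_\infty^2$ is the normalized maximum variance unfolding value of [20].

**Corollary 3.** *For $T$ exchanges between neighbors,*

$$\frac{\Lambda R\,\sigma_1}{T+\Delta}\le\Gamma\le\frac{\Lambda R\,\sigma_\infty}{T+1},\qquad\sigma_\infty=O(\sigma_1\sqrt{\log N}).$$

For $T\ge\Delta$, this determines the error on every individual network within a factor $O(\sqrt{\log N})$. On a line, $\sigma_1=\sigma_\infty=\sqrt{(N^2-1)/12}$, so the bounds agree asymptotically. A clique with a pendant path of length about $N^{1/3}$ has $\sigma_\infty=O(1)$ despite its large diameter.

## 5 Conclusions

Formula (2) gives the exact limit that a fixed communication pattern places on high dimensional multi-block convex optimization. The result is information theoretic. The general protocol uses few bits and samples, but we do not bound its arithmetic cost. Efficient protocols that attain $\Gamma$ for every coupling, and a corresponding formula for randomly or adaptively chosen patterns, are left for future work.

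## 6 Supplement

We use the following minimax theorem twice.

**Fan's theorem [10].** *Let $\mathcal U$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal W$ be any set. Let $\phi:\mathcal U\times\mathcal W\to\mathbb R$ be continuous and convex in its first argument. Suppose that for all $w,w'\in\mathcal W$ and $t\in[0,1]$, some $w''\in\mathcal W$ satisfies $\phi(\cdot,w'')\ge t\phi(\cdot,w)+(1-t)\phi(\cdot,w')$. Then $\min_u\sup_w\phi=\sup_w\min_u\phi$.*

### 6.1 Connection with Existing Splitting Methods

In one case a classical method attains our value. Consider the general convex case with $\Lambda\|\mathbf A\|>0$ and exact local proximal steps. Let $f$ be $\sum_if_i$ restricted to $\prod_i\mathcal X_i$. Run one Peaceman–Rachford step per epoch:

$$\mathbf s_1=\mathbf 0,\qquad\mathbf x^{(k)}=\mathrm{prox}_{\rho f}(\mathbf s_k),\qquad\mathbf s_{k+1}=(2\mathbf\Pi-\mathbf I)(2\mathbf x^{(k)}-\mathbf s_k).$$

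For $\mathbf u\perp\ker\mathbf A$, the subgradient inequality gives the standard estimate (compare [7])

$$f(\mathbf x^{(k)})-f(\mathbf x^*)+\langle\mathbf u,\mathbf x^{(k)}\rangle\le\frac{|\mathbf s_k-\mathbf x^*+\rho\mathbf u|^2-|\mathbf s_{k+1}-\mathbf x^*+\rho\mathbf u|^2}{4\rho}.$$

Average over $k\le h$, maximize over $|\mathbf u|\le\Lambda\|\mathbf A\|$, and take $\rho=R/(\Lambda\|\mathbf A\|)$. The averaged iterate has error at most $\Lambda\|\mathbf A\|R/(2h)$. By Theorems 2 and 3, this guarantee is exactly optimal for the worst matrix.

### 6.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Node $i$ knows $\mathcal X_i$, and this convex set contains $\mathbf x_i^*$. Hence every $\mathbf z^{(k)}$ lies in $\mathcal X_i$.

At step $k$, the node knows $y_{\prec v}$ and $\mathbf z^{(k)}$. So for every function $\phi$,

$$\mathbb E\big[(\mathbf x_i^*-\mathbf z^{(k)})\,\phi(y_{\prec v},\mathrm{cell}(\mathbf z^{(k)}))\big]=\mathbf 0.$$

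Averaging over the independent index $k$ gives $\mathbb E[\mathbf x_i^*|y_{\preceq v}]=\mathbb E[\hat{\mathbf x}_v|y_{\preceq v}]$. The right side and $\hat{\mathbf x}_v$ both lie in the closure of the cell $y_v$. □

**Proof of Lemma 2.** Number all local steps of node $i$ as $l=1,\dots,n$. Give a step in event $v$ the weight $w_l=\tau_v/K_v$. Then $w_l\le1/K$ and $\sum_lw_l=1$.

Let $\mathbf z_l$ be the conditional mean at step $l$, and let $\mathbf G_l$ be the rounded oracle answer. Let $\mathbf z_{n+1}$ be the conditional mean after the last answer. Then $(\mathbf z_l)$ is a Doob martingale of $\mathbf x_i^*$. With $e_l^2=\mathbb E|\mathbf z_{l+1}-\mathbf z_l|^2$, orthogonality of its increments gives

$$\sum_le_l^2\le R_i^2,\qquad\mathbb E|\mathbf z_l-\mathbf x_i^*|^2\ge\sum_{j\ge l}e_j^2.$$

The function $f_i$ is $D_i$-Lipschitz on $\mathcal X_i$. The query point is within $O(\delta)$ of $\mathbf z_l$, and rounding adds $O(\delta^2)$ to the second moment of the answer. Therefore

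$$\begin{aligned}\mathbb E[f_i(\mathbf z_l)-f_i(\mathbf x_i^*)]&\le\mathbb E\langle\mathbf G_l,\mathbf z_l-\mathbf x_i^*\rangle-\frac\kappa2\mathbb E|\mathbf z_l-\mathbf x_i^*|^2+O(\delta)\\&\overset{(a)}{\le}D_ie_l-\frac\kappa2\sum_{j\ge l}e_j^2+O(\delta).\end{aligned}$$

For (a), note that $\mathbf G_l$ is known when $\mathbf z_{l+1}$ is formed. We may thus replace $\mathbf x_i^*$ by $\mathbf z_{l+1}$ in the inner product and apply Cauchy–Schwarz.

The quantity in the lemma equals $\sum_lw_l\mathbb E[f_i(\mathbf z_l)-f_i(\mathbf x_i^*)]$. With $W_l=w_1+\dots+w_l$, it is at most

$$\sum_l\Big(w_lD_ie_l-\frac\kappa2W_le_l^2\Big)+O(\delta).$$

Dropping the negative terms and using $\sum_lw_l^2\le1/K$ gives the first bound. For the second, maximize each term over $e_l$. This bounds the sum by $\frac{D_i^2}{2\kappa}$ times

$$\sum_{l:w_l>0}\frac{w_l^2}{W_l}\le\sum_{l:w_l>0}w_l\min\Big\{1,\frac1{KW_l}\Big\}\le\int_0^1\min\Big\{1,\frac1{Kt}\Big\}dt=\frac{1+\ln K}K.\qquad\square$$

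### 6.3 Proof of Theorem 1

**A known prior.** Run Algorithm 1 for a finitely supported prior, and put $\mathbf z_i=\sum_{v\in V_i}\tau_v\mathbb E[\mathbf x_i^*|y_{\preceq v}]$. By Lemma 1, the output is within $2\delta$ of $\mathbf z$ in every coordinate. Since $g$ is Lipschitz on $[-H,H]^d$,

$$\mathbb E\big[\bar g(\bar{\mathbf x})-\bar g(\mathbf x^*)+\Lambda\|\mathbf A\bar{\mathbf x}\|_p\big]\le\mathbb E\big[\bar g(\mathbf z)-\bar g(\mathbf x^*)+\Lambda\|\mathbf A\mathbf z\|_p\big]+O(\delta).\tag{4}$$

Let $s$ be independent and uniform on $\{1,\dots,r\}$. The instance, the messages and $s$ form a finite probability space. On it, the fields $\mathcal F_v=\sigma(s,y_{\preceq v})$ and the vector $\mathbf x=\mathbf x^*[s]$ form a system $S$, by Assumption 1. For this system, $\mathbf M_\tau\mathbf x=\mathbf z[s]$.

By concavity of $t^{1/p}$, the expectation on the right of (4) is at most $J(\tau,S)\le\Gamma$. Now add the bounds of Lemma 2, using convexity of $f_i$ and $\sum_iD_iR_i\le DR$. For small enough $\delta$, this proves (3) on average over the prior. The choice of $\delta$ does not depend on the prior, $r$, $K$ or the pattern. The bounds on bits and samples follow from the description of the algorithm.

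**Removing the prior.** Consider deterministic protocols with the same nets, rounding, sample counts and message alphabets. Each is a table that assigns an action from a finite set to every triple consisting of a node, a private set and a local history. The space of tables is a product of finite sets, so it is compact.

For a fixed instance, the expected error is continuous on this space. Indeed, outside an event whose probability is arbitrarily small uniformly over tables, all rounded answers lie in a fixed finite set. The run then consults only a fixed finite set of table entries. The error is also bounded, because outputs lie in finite nets.

Apply Fan's theorem with $\mathcal U$ the Radon probability measures on tables, in the weak* topology, and $\mathcal W$ the finitely supported priors. For each prior, Algorithm 1 is a mixture of tables satisfying (3) on average. Hence a single mixture satisfies (3) on every instance. □

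### 6.4 Proof of Theorem 2

**Lemma 3.** $\Gamma=\sup_S\min_\tau J(\tau,S)$.

*Proof.* The function $J$ is continuous and convex in $\tau$. Given two systems, choose between them with a coin of bias $t$, and include the coin in every $\mathcal F_v$. The result is a system. The expectations in $J$ mix linearly and $u\mapsto u^{1/p}$ is concave, so Fan's theorem applies. □

Fix $\gamma<\Gamma$. By Lemma 3, there are $\eta>0$ and a system $S$ such that

$$J(\tau,S)\ge\gamma+2\eta\ \ \text{for all }\tau,\qquad\mathbb E\psi(\mathbf x)<1\ \ \text{for all }\psi\in\Psi.\tag{5}$$

The strict inequalities are obtained by multiplying $\mathbf x$ by a number slightly less than one. Write $(\Omega,\pi)$ for the probability space, with $\pi>0$. Choose $H\ge1$ to bound all coordinates of $\mathbf x$.

**The hard instance.** Let $\xi\in\Omega^r$ have law $\pi^{\otimes r}$. Let $\xi_v$ list, for each $s$, the atom of $\mathcal F_v$ that contains $\xi[s]$. If $w\preceq v$, then $\xi_v$ determines $\xi_w$.

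Let node $i$ have events $v_1\prec\dots\prec v_n$, and write $\xi_{v_{n+1}}=\xi$. Label a complete $L$-ary tree $\mathcal T_i$ of depth $n$ as follows.

- The root label has the law of $\xi_{v_1}$.
- The children of a vertex at depth $j-1$ receive independent labels. Each has the law of $\xi_{v_{j+1}}$ given that $\xi_{v_j}$ equals the parent's label.

Let $\omega_i$ be an independent, uniformly random leaf. Its label has law $\pi^{\otimes r}$ and is independent of $\omega_i$.

We couple the nodes by first drawing $\xi$. We then draw the pairs $(\mathcal T_i,\omega_i)$ independently, each conditioned on the label of $\omega_i$ being $\xi$. Each pair keeps its original marginal law. The labels along the path to $\omega_i$ are $\xi_{v_1},\dots,\xi_{v_n},\xi$.

For $\zeta\in\Omega^r$, let $\mathbf x^\zeta$ be the array with $\mathbf x^\zeta[s]=\mathbf x(\zeta[s])$. Set $f_i=0$, with an oracle that returns zero, and

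$$\mathcal X_i=\mathrm{conv}\{\mathbf x_i^\zeta:\ \zeta\text{ labels a leaf of }\mathcal T_i\}.$$

The point $\mathbf x^\xi$ is feasible. We give node $i$ the whole tree $\mathcal T_i$, but not $\omega_i$. The next lemma shows that it cannot find its planted leaf.

**Lemma 4.** *Consider a deterministic protocol with at most $e^B$ possible transcripts. Let $\lambda_i$ be a probability vector on the leaves of $\mathcal T_i$, computed by node $i$ at its last event. Then*

$$\mathbb E\lambda_i(\omega_i)\le\frac1L+3^{|V|}\sqrt{B/L}.$$

*Proof.* **Step 1: factorization.** For $w\in V_j$, define $k_w(y_w|y_{\prec w},\xi)$ as the probability over $\mathcal T_j$ that node $j$ would post $y_w$ when shown $y_{\prec w}$. This probability is conditioned on $\xi$ and on $\mathcal T_j$ being consistent with node $j$'s own earlier messages in $y_{\prec w}$. Define the kernel arbitrarily when the conditioning event is null.

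Let $\mathcal D\subseteq V$ be downward closed. The event that the messages in $\mathcal D$ take given values is an intersection of $N$ events, one for each tree. The trees are independent given $\xi$, so the chain rule gives

$$P(y_{\mathcal D}|\xi)=\prod_{w\in\mathcal D}k_w(y_w|y_{\prec w},\xi).$$

In particular, $k_w$ is the conditional law of $y_w$ given $(y_{\prec w},\xi)$. For the same reason,

$$P(y_{\mathcal D}|\mathcal T_i,\omega_i)=\mathbf 1\{\mathcal T_i\text{ is consistent with }y_{\mathcal D}\}\prod_{w\in\mathcal D\setminus V_i}k_w(y_w|y_{\prec w},\xi).\tag{6}$$

We now construct kernels $\tilde k_v(y_v|y_{\prec v},\xi_v)$ that use only $\xi_v$ in place of $\xi$. We proceed by induction along a linear extension of $V$, and show that $\epsilon_v=\mathbb E\,\mathrm{TV}(k_v,\tilde k_v)$ satisfies

$$\epsilon_v\le2\sum_{w\prec v}\epsilon_w+\sqrt{B/L}.\tag{7}$$

**Step 2: a comparison law.** Let $v$ be the $j$-th event of node $i$, and let $P$ be the law of $(\mathcal T_i,\omega_i,y_{\preceq v})$. Define $Q$ by taking $\mathcal D=\{w:w\preceq v\}$ in (6) and replacing each $k_w$ by $\tilde k_w$. The law of $(\mathcal T_i,\omega_i)$ is unchanged. Coupling the messages one at a time until they first differ gives

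$$\mathrm{TV}(P,Q)\le\sum_{w\prec v}\epsilon_w.\tag{8}$$

Split the path to $\omega_i$ into its first $j-1$ steps $U$ and its remaining steps $U'$. The vertex reached by $U$ has label $\xi_v$, which determines $\xi_w$ for all $w\prec v$. Hence

$$\text{under }Q,\ U'\text{ is uniform and independent of }(\mathcal T_i,U,y_{\preceq v}).\tag{9}$$

**Step 3: an information bound.** All information quantities in this step are under $Q$. Let $Z_1,\dots,Z_L$ be the labelled subtrees rooted at the children of the vertex reached by $U$. They are independent given $(U,\xi_v)$. Therefore

$$\begin{aligned}I(\xi;y_{\preceq v}|\xi_v)&\overset{(a)}{\le}I(\xi;y_{\preceq v}|U,\xi_v)\overset{(b)}{\le}\frac1L\sum_{l=1}^LI(Z_l;y_{\preceq v}|U,\xi_v)\\&\overset{(c)}{\le}\frac1LI(Z_1,\dots,Z_L;y_{\preceq v}|U,\xi_v)\le\frac BL.\end{aligned}$$

Step (a) holds because $\xi$ is independent of $U$. For (b), note that $\xi$ is determined by $U'$ and the subtree that $U'$ enters, and apply (9). Step (c) uses the conditional independence of the subtrees.

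Let $\tilde k_v$ be the $Q$-law of $y_v$ given $(y_{\prec v},\xi_v)$. By the chain rule, $I(\xi;y_v|y_{\prec v},\xi_v)\le B/L$. Pinsker's inequality then gives

$$\mathrm{TV}\big(Q_{\xi,y_{\preceq v}},\ Q_{\xi,y_{\prec v}}\otimes\tilde k_v\big)\le\sqrt{B/L}.$$

Since $\epsilon_v=\mathrm{TV}(P_{\xi,y_{\preceq v}},P_{\xi,y_{\prec v}}\otimes\tilde k_v)$, two applications of (8) prove (7).

**Step 4: conclusion.** By (7), $\sum_w\epsilon_w\le3^{|V|}\sqrt{B/L}$. Let $v$ be the last event of node $i$. The vector $\lambda_i$ is a function of $(\mathcal T_i,y_{\prec v})$, so (9) gives $\mathbb E_Q\lambda_i(\omega_i)\le1/L$. The lemma follows from (8). □

**Main proof of Theorem 2.** For a probability vector $\pi'$ on $\Omega$ and a map $\mathbf z:\Omega\to[-H,H]^d$, put

$$\mathcal L(\pi',\mathbf z)=\sum_a\pi'(a)\big[g(\mathbf z(a))-g(\mathbf x(a))\big]+\Lambda\Big(\sum_a\pi'(a)\|\mathbf A\mathbf z(a)\|^p\Big)^{1/p}.$$

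Then $\mathcal L(\pi,\mathbf M_\tau\mathbf x)=J(\tau,S)$. By uniform continuity, there is $\delta\in(0,\frac12\min_a\pi(a))$ such that changing each coordinate of $(\pi',\mathbf z)$ by at most $\delta$ changes $\mathcal L$ by at most $\eta$.

Let $I_a=\{s:\xi[s]=a\}$ and $\hat\pi(a)=|I_a|/r$. Say that a leaf of $\mathcal T_i$ other than $\omega_i$ has *type* $v_j$ if its last common ancestor with $\omega_i$ has depth $j-1$. Given $\xi$ and $\omega_i$, the label $\zeta$ of a leaf of type $v$ has independent coordinates. Coordinate $s$ has law $\pi$ conditioned on the $\mathcal F_v$-atom containing $\xi[s]$.

Let $\mathcal G$ be the event that all of the following hold.

1. $|\hat\pi(a)-\pi(a)|\le\delta$ for all $a$.
2. For all $i$, all $a$, and each leaf of $\mathcal T_i$ with type $v$ and label $\zeta$,
$$\Big\|\frac1{|I_a|}\sum_{s\in I_a}\mathbf x_i(\zeta[s])-\mathbb E[\mathbf x_i|\mathcal F_v](a)\Big\|_\infty\le\frac\delta2.$$
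3. For all $i$, all $\psi\in\Psi$, and each leaf label $\zeta$ of $\mathcal T_i$,
$$\bar\psi_i(\mathbf x_i^\zeta)\le\mathbb E\psi_i(\mathbf x_i)+\frac{1-\mathbb E\psi(\mathbf x)}N.$$

Hoeffding's inequality and a union bound give $P(\mathcal G^c)\le C'L^{|V|}e^{-c'r}$, where $C',c'>0$ do not depend on $r$ or $L$. Take

$$c=\frac{c'}{4|V|},\qquad L=\lceil e^{2cr}\rceil,\qquad B=|V|(e^{cr}+1).$$

Then $P(\mathcal G)\to1$ and $B/L\to0$ as $r\to\infty$.

On $\mathcal G$, condition 3 and convexity give $\bar\psi\le1$ on all of $\prod_i\mathcal X_i$. An optimal solution exists by feasibility and compactness, so Assumption 1 holds.

Fix a deterministic protocol, extended arbitrarily to inputs and histories on which it is undefined. Write its output $\bar{\mathbf x}_i$ as a convex combination of leaf points, with coefficients $\lambda_i$ determined by $\mathcal T_i$ and $\bar{\mathbf x}_i$. By Lemma 4 and Markov's inequality, with probability $1-o(1)$ both $\mathcal G$ holds and $\lambda_i(\omega_i)\le\delta/(4H)$ for all $i$.

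On this event, let $\tau_v$ for $v\in V_i$ be the $\lambda_i$-mass of the leaves of type $v$. Add the leftover mass $\lambda_i(\omega_i)$ to the first event of node $i$, so that $\tau$ is a set of weights. Let $\mathbf z(a)$ be the average of $\bar{\mathbf x}[s]$ over $s\in I_a$. Condition 2 gives

$$\|\mathbf z(a)-(\mathbf M_\tau\mathbf x)(a)\|_\infty\le\frac\delta2+2H\cdot\frac\delta{4H}=\delta.$$

Consequently

$$\mathrm{Err}(\bar{\mathbf x})\overset{(a)}{\ge}\bar g(\bar{\mathbf x})-\bar g(\mathbf x^\xi)+\Lambda\|\mathbf A\bar{\mathbf x}\|_p\overset{(b)}{\ge}\mathcal L(\hat\pi,\mathbf z)\ge J(\tau,S)-\eta\overset{(c)}{\ge}\gamma+\eta.$$

Here (a) holds because $\mathbf x^\xi$ is feasible, (b) is Jensen's inequality on each $I_a$, and (c) is (5).

On these instances, $|\mathrm{Err}|$ is bounded independently of $r$. Hence $\mathbb E[\mathrm{Err}\,|\,\mathcal G]\ge\gamma+\eta/2$ for all large $r$, uniformly over deterministic protocols. Averaging over the coins of a randomized protocol shows that some instance arising on $\mathcal G$ has expected error greater than $\gamma$. □

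### 6.5 Proof of Theorem 3

For random vectors, write $|\mathbf x|^2=\mathbb E\|\mathbf x\|_2^2$. Let $E_v=\mathbb E[\,\cdot\,|\mathcal F_v]$, an orthogonal projection in $L^2$. Define $1=\varphi_0>\dots>\varphi_h=0$ by $\varphi_k=1-k/h$ in the general convex case. In the strongly convex case, take $\varphi_k=\cos\theta_k$ with $\theta_k=k\pi/(2h)$.

**Upper bounds.** Put weight $\varphi_{k-1}-\varphi_k$ on $v_{i,k}$, adding weights when events coincide. Fix a system. For $1\le k<h$, let $Q_k$ be conditional expectation given all the fields $\mathcal F_{v_{j,k}}$, $1\le j\le N$. Put $Q_0=0$ and $Q_h=\mathrm{Id}$. By the definition of epochs,

$$Q_{k-1}\le E_{v_{i,k}}\le Q_k\quad\text{for all }i,k.$$

Decompose $\mathbf x=\sum_k\mathbf x^k$ with $\mathbf x^k=(Q_k-Q_{k-1})\mathbf x$. Then $\mathbf A\mathbf x^k=\mathbf 0$. Let $\mathbf P_k$ be the orthogonal projection that applies $E_{v_{i,k}}$ to block $i$. The nesting above gives

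$$\mathbf M_\tau\mathbf x^k=\varphi_k\mathbf x^k+(\varphi_{k-1}-\varphi_k)\mathbf P_k\mathbf x^k.\tag{10}$$

All coordinates of this vector lie in the range of $Q_k-Q_{k-1}$. Hence $|\mathbf x|^2$, $|\mathbf M_\tau\mathbf x|^2$ and $|\mathbf A\mathbf M_\tau\mathbf x|^2$ each split into a sum over $k$.

For $\mathbf x^k\ne\mathbf 0$, put $\alpha=|\mathbf P_k\mathbf x^k|$ and $\beta=|\mathbf x^k-\mathbf P_k\mathbf x^k|$. Since $\mathbf A\mathbf x^k=\mathbf 0$,

$$|\mathbf A\mathbf M_\tau\mathbf x^k|\le a(\varphi_{k-1}-\varphi_k)\min_t|\mathbf P_k\mathbf x^k-t\mathbf x^k|=a(\varphi_{k-1}-\varphi_k)\frac{\alpha\beta}{\sqrt{\alpha^2+\beta^2}}.\tag{11}$$

In the general convex case, (11) is at most $a|\mathbf x^k|/(2h)$. Summing squares gives $J\le\Lambda aR/(2h)$.

In the strongly convex case, Cauchy–Schwarz gives

$$|\mathbf x^k|^2-|\mathbf M_\tau\mathbf x^k|^2=\alpha^2\sin^2\theta_{k-1}+\beta^2\sin^2\theta_k\ge\frac{\alpha^2\beta^2}{\alpha^2+\beta^2}(\sin\theta_{k-1}+\sin\theta_k)^2.$$

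We also have the identity

$$\frac{\cos\theta-\cos\theta'}{\sin\theta+\sin\theta'}=\tan\frac{\theta'-\theta}2.\tag{12}$$

Put $t^2=|\mathbf x|^2-|\mathbf M_\tau\mathbf x|^2$ with $t\ge0$. Combining the last three displays and summing squares yields $|\mathbf A\mathbf M_\tau\mathbf x|\le at\tan\frac\pi{4h}$. Thus

$$J\le\Lambda at\tan\frac\pi{4h}-\frac\mu2t^2\le\frac{\Lambda^2a^2}{2\mu}\tan^2\frac\pi{4h}.$$

**Cut systems.** Let $\mathcal D\subseteq V$ be downward closed, let $\mathbf x^0\in\ker\mathbf A$, and let $\varepsilon$ be a uniform random sign. In the general convex case require $\|\mathbf x^0\|_2\le R$. Take $\mathbf x=\varepsilon\mathbf x^0$. Let $\mathcal F_v$ be trivial for $v\in\mathcal D$, and equal to $\sigma(\varepsilon)$ otherwise. This is a system, and

$$(\mathbf M_\tau\mathbf x)_i=u_i\mathbf x_i,\qquad u_i=\sum_{v\in V_i\setminus\mathcal D}\tau_v.\tag{13}$$

**Lower bounds.** Fix any weights $\tau$. For $0\le k\le h$, let

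$$b_k=\min_i\sum_{v\in V_i,\ v\succeq v_{i,k+1}}\tau_v,$$

where the sum is zero if $v_{i,k+1}$ does not exist. Then $b_0=1$ and $b_h=0$. Take the first $k\ge1$ with $b_k\le\varphi_k$. It satisfies $b_{k-1}\ge\varphi_{k-1}$.

Let $i$ attain $b_k$. Let $w$ be the last event of node $i$ before $v_{i,k+1}$, or its last event if $v_{i,k+1}$ does not exist. Such a $w$ exists because $b_k<1$. By the definition of $v_{i,k+1}$, we have $w\not\succeq v_{j,k}$ for some $j$. For the cut $\mathcal D=\{v:v\preceq w\}$, it follows that

$$u_j\ge\varphi_{k-1}>\varphi_k\ge u_i.\tag{14}$$

In particular, $j\ne i$.

Let $\mathcal N$ be a finite set of unit vectors $(\alpha,\beta)$ with positive entries. For every ordered pair of distinct blocks $(j,i)$ and every $(\alpha,\beta)\in\mathcal N$, create a new scalar variable $x'$ in block $j$, a new scalar variable $x''$ in block $i$, and the constraint row $a(\beta x'-\alpha x'')$. The rows have disjoint supports, so $\|\mathbf A\|=a$. This matrix does not depend on $\tau$.

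For the pair in (14), let $\mathbf x^0$ equal $t(\alpha,\beta)$ on the two variables of one row, and zero elsewhere. By (13), $|\mathbf A\mathbf M_\tau\mathbf x|=at\alpha\beta(u_j-u_i)$.

In the general convex case, take $\alpha=\beta=1/\sqrt2$ and $t=R$. This gives $J\ge\Lambda aR/(2h)$.

In the strongly convex case, write $u_j=\cos\theta$ and $u_i=\cos\theta'$, where $0\le\theta\le\theta_{k-1}$ and $\theta_k\le\theta'\le\pi/2$. Maximizing over $t$ gives

$$J=\frac{\Lambda^2a^2}{2\mu}\cdot\frac{\alpha^2\beta^2(\cos\theta-\cos\theta')^2}{\alpha^2\sin^2\theta+\beta^2\sin^2\theta'}.$$

The infimum of $\sin^2\theta/\beta^2+\sin^2\theta'/\alpha^2$ over positive unit vectors is $(\sin\theta+\sin\theta')^2$. By (12), the second fraction therefore has supremum $\tan^2\frac{\theta'-\theta}2\ge\tan^2\frac\pi{4h}$.

For fixed $(\alpha,\beta)$, this fraction is continuous on the compact set of possible pairs $(\theta,\theta')$. So for every $\eta>0$, a single finite set $\mathcal N$ makes it exceed $\tan^2\frac\pi{4h}-\eta$ for all such pairs. Letting $\eta\to0$ completes the proof. □

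### 6.6 Proofs of Corollaries 1–3

**Proof of Corollary 1.** Put $h=T+1$. For the upper bound, use uniform weights. By (10),

$$\mathbf A\mathbf M_\tau\mathbf x^k=\frac1{2h}\mathbf A(2\mathbf P_k-\mathrm{Id})\mathbf x^k.$$

In an orthonormal basis of $L^2(\Omega)$, the vector $\mathbf x^k$ is a matrix $\mathbf X$ with $\mathbf A\mathbf X=\mathbf 0$ and $\|\mathbf X\|_F=|\mathbf x^k|$. The operator $2\mathbf P_k-\mathrm{Id}$ multiplies $\mathbf X_i$ on the right by an orthogonal matrix $\mathbf O_i$. For $\|\mathbf Y\|_F\le1$,

$$\Big\langle\mathbf Y,\sum_i\mathbf A_i\mathbf X_i\mathbf O_i\Big\rangle\le\sum_i\|\mathbf Y^{\mathsf T}\mathbf A_i\mathbf X_i\|_*\le\chi(\mathbf A)|\mathbf x^k|.$$

Summing squares over $k$ gives $\Gamma\le\Lambda R\chi(\mathbf A)/(2h)$.

For the lower bound, fix $\chi'<\chi(\mathbf A)$. By polar decomposition, there are an admissible $\mathbf X$ with $n$ columns and orthogonal matrices $\mathbf U_i$ such that $\|\sum_i\mathbf A_i\mathbf X_i\mathbf U_i\|_F>\chi'$. Append $n$ zero columns to $\mathbf X$, and put

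$$\mathbf O_i=\begin{pmatrix}\mathbf 0&\mathbf U_i\\\mathbf U_i^{\mathsf T}&\mathbf 0\end{pmatrix}.$$

Then $(\mathbf I\pm\mathbf O_i)/2$ are orthogonal projections, and $\|\sum_i\mathbf A_i\mathbf X_i\mathbf O_i\|_F>\chi'$.

Let $\zeta$ be standard Gaussian in $\mathbb R^{2n}$, and put $\mathbf x=R\mathbf X\zeta$. Choose a time $t$ and a sign. Let $\mathcal F_{(i,k)}$ be trivial for $k<t$, generated by $(\mathbf I\pm\mathbf O_i)\zeta$ for $k=t$, and generated by $\zeta$ for $k>t$. For any weights $\tau$, the values of $\mathbf A\mathbf M_\tau\mathbf x$ for the two signs differ by

$$R\sum_i\tau_{(i,t)}\mathbf A_i\mathbf X_i\mathbf O_i\zeta.$$

These differences sum over $t$ to a vector of norm greater than $R\chi'$. Hence some time and sign give $|\mathbf A\mathbf M_\tau\mathbf x|>R\chi'/(2h)$.

It remains to make the probability space finite. Replace the fields at time $t$ by finite subfields. Replace $\sigma(\zeta)$ by a finite subfield containing them, and replace $\mathbf x$ by its conditional mean on that subfield. This gives a system. As the subfields increase to the original fields, all the conditional expectations converge in $L^2$, so the strict inequality eventually holds for a finite system. □

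**Proof of Corollary 2.** Put $E_0=0$, $E_{n+1}=\mathrm{Id}$ and $\mathbf x^k=(E_k-E_{k-1})\mathbf x$. Then $\mathbf x^k$ takes values in $\ker\mathbf A$, and $\mathbf M_\tau\mathbf x^k=\mathbf\Phi_k\mathbf x^k$. By orthogonality,

$$|\mathbf A\mathbf M_\tau\mathbf x|^2=\sum_{k=1}^{n+1}|\mathbf A\mathbf\Phi_k\mathbf\Pi\mathbf x^k|^2\le R^2\max_k\|\mathbf A\mathbf\Phi_k\mathbf\Pi\|^2.$$

A cut system attains equality. Take $\mathcal D=\{v:v<k\}$ for a maximizing $k$, and let $\mathbf x^0\in\ker\mathbf A$ maximize $\|\mathbf A\mathbf\Phi_k\mathbf x^0\|_2$ subject to $\|\mathbf x^0\|_2\le R$. □

**Proof of Corollary 3.** For the upper bound, use uniform weights and put $\Theta_i=\sum_{t=0}^TE_{(i,t)}$. If $i,j$ are adjacent, then $E_{(i,t)}\le E_{(j,t+1)}$ for $t<T$. Hence $\Theta_i\le\Theta_j+\mathrm{Id}$, and by symmetry $\|\Theta_i-\Theta_j\|\le1$.

In any system, all blocks equal one random variable $x$ with $|x|\le R/\sqrt N$. If $x\ne0$, the points $\Theta_ix/|x|$ are admissible in the definition of $\sigma_\infty$. Therefore

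$$|\mathbf A\mathbf M_\tau\mathbf x|\le\frac{\sqrt N\,|x|\,\sigma_\infty}{T+1}\le\frac{R\sigma_\infty}{T+1}.$$

For the lower bound, let $\theta$ attain $\sigma_1$. We may take $\theta$ integer valued. Indeed, if $U$ is uniform on $[0,1)$, then $(\lfloor\theta_i+U\rfloor)_i$ is admissible and has mean $\theta$, and sd is convex. After a shift, $0\le\theta_i\le\Delta$.

Fix weights $\tau$, and put $c_i=\sum_kk\,\tau_{(i,k)}$. Since sd is a seminorm that ignores constants, one of the choices $\theta'=\theta$ and $\theta'=\Delta-\theta$ satisfies $\mathrm{sd}(c+\theta')\ge\sigma_1$.

For $1\le t\le T+\Delta$, the set $\mathcal D_t=\{(i,k):k+\theta_i'<t\}$ is downward closed. The corresponding vectors $u(t)$ in (13) sum to $c+\theta'$. Hence $\mathrm{sd}(u(t))\ge\sigma_1/(T+\Delta)$ for some $t$. The cut system with $\mathbf x^0=R\mathbf 1/\sqrt N$ has $J=\Lambda R\,\mathrm{sd}(u(t))$, which proves the lower bound.

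Finally, let points $\theta_i\in\mathbb R^N$ attain $\sigma_\infty$, and let $\zeta$ be standard Gaussian. Let $\ell$ be the maximum of $|\langle\theta_i-\theta_j,\zeta\rangle|$ over the edges. It is a maximum of at most $N^2$ absolute Gaussians of variance at most one, so $\mathbb E\ell^2=O(\log N)$. Thus

$$\sigma_\infty^2=\mathbb E\,\mathrm{sd}\big((\langle\theta_i,\zeta\rangle)_i\big)^2\le\sigma_1^2\,\mathbb E\ell^2=O(\sigma_1^2\log N).\qquad\square$$
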